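# A Blessing of Dimensionality for the Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

*The guarantee for a sliced Wasserstein generator is set by the squared sliced distance between a batch of $n$ data points and the data distribution. On images this error has been observed to decay like $1/n$. Yet its worst-case rate is $n^{-1/2}$, and the known conditions for the faster rate ask for regular densities. We show that high dimensionality can replace regularity. For bounded data, if no double cone of a fixed half-angle larger than $45^\circ$ carries mass above $1/n$, the error is $1/n$ up to logarithms. The distribution may be discrete or disconnected. The angle $45^\circ$ is sharp, and we find the minimax exponent for every angle and every order $p>1$. We also prove a trade-off for all distributions on the unit ball. If the expected squared Wasserstein error of a batch is at least $w$, then its expected squared sliced error is at most $n^{-1/(1+\sqrt{1-w/2})+o(1)}$. This exponent is sharp for every $w\in(0,2)$. Both results follow from a new bound on the probability that a random projection leaves a gap.*

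## 1. Introduction

Many generative models are trained by comparing a batch of generated samples with a batch of data. The Wasserstein distance is a natural way to compare them, but it suffers from the curse of dimensionality [18]. A batch of images can be farther from a second batch than from the mean image [15].

The sliced Wasserstein distance [14] compares random one-dimensional projections instead. Deshpande *et al.* [4] trained generators with it, and bounded the error of the optimal generator by the expected distance between two batches of data. They measured the square of this distance on image datasets and found a decay of roughly $1/n$. The rate in their guarantee rests on that measurement.

Existing theory does not predict it. For bounded data the worst-case rate is $n^{-1/2}$ [2, 10], because of gaps. If a projection has an empty interval, a fraction of order $n^{-1/2}$ of the batch falls on the wrong side and must be carried across. Fast rates have been proved by assuming conditions that exclude gaps, such as log-concavity [13]. These do not describe discrete or clustered data.

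In this paper we show that random projections close the gaps by themselves when the data are high dimensional at the scale of the batch. Our only hypothesis on bounded data is that little mass lies near any one line. If double cones of half-angle $\arccos\sqrt\tau$ have mass at most $1/n$, the squared error is at most
$$n^{-\min\{1,\,1/(2\tau)\}+o(1)}.$$

Beyond this, we relate the sliced and unsliced errors of an arbitrary bounded distribution. Whenever the Wasserstein error stays bounded away from zero, the sliced error beats its worst-case rate by a power of $n$. We determine that power exactly. No estimator improves the exponent in either result.

## 2. Related Work

Empirical Wasserstein distances on the line are treated in depth by Bobkov and Ledoux [2]. For a law with distribution function $F$ and density $f$, the expected squared error is $O(1/n)$ exactly when $\int F(1-F)/f$ is finite. It has order $n^{-1/2}$ when the support is bounded and disconnected.

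**Sliced Rates:** Nadjahi *et al.* [11] transfer one-dimensional bounds to sliced distances. Manole *et al.* [10] show that the slow rate is minimax. They obtain the parametric rate by assuming that a directional average of an integral of the above type is finite. Other fast rates assume Poincaré inequalities [9] or log-concavity [13]. Tran [17] gives minimax rates for estimating the $p$-th power of the distance under moment assumptions. In contrast, we assume no regularity of any projection and derive it from the randomness of the direction.

**Gaussian Smoothing:** Block *et al.* [1] add Gaussian noise to subgaussian data. They show that the rate is $1/n$ when the noise level exceeds the subgaussian constant, and can be slower when it is smaller. Our threshold is analogous, although we add no noise.

**Random Projections:** Typical projections are nearly Gaussian when the data have concentrated norms and are nearly orthogonal [16, 5]. We assume neither property, and our projections may be far from Gaussian. Klartag [8] bounds the tails of projections from below, in particular for angularly separated sets. We need lower bounds for short intervals, with the optimal exponent in the failure probability.

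Our proofs borrow four ideas. Lemma 1 is modeled on Borell's reverse hypercontractivity [3] and uses Neveu's martingale method [12]. The splitting in Lemma 2 is suggested by the Dovbysh–Sudakov representation [6]. The second moment estimate in Appendix A is of the kind used by Kaufman [7]. The cell-by-cell coupling in Appendix C is standard [18].

## 3. Approach

Let $\omega$ be a standard Gaussian vector in $\mathbb R^d$. For a measure $\nu$, let $\nu^\omega$ be its image under $x\mapsto\omega^\top x$. The sliced Wasserstein distance is given by
$$\tilde W_p^p(P,Q)=\mathbb E_\omega\,W_p^p(P^\omega,Q^\omega).\tag{1}$$
This equals $\mathbb E|\omega|^p$ times the average over unit directions. For $p=2$ the factor is $d$, so the bounds below gain a factor $1/d$ if unit directions are used.

We write $\hat P_n$ for the empirical measure of $n\ge2$ independent samples from $P$. Constants $c,C$ never depend on $n$, $d$, the measure, or the parameter $\kappa$ below.

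**Definition** *Let $\tau\in(0,1)$ and $\kappa>0$. A finite measure $\nu$ is **$(\tau,\kappa)$-spread** if*
$$\nu\{x:(e^\top x)^2>\tau|x|^2\}\le\kappa\quad\text{for every unit vector }e.\tag{2}$$

The set in Eq. (2) is a double cone of half-angle $\arccos\sqrt\tau$. The property is preserved by restricting $\nu$ and by dilating the space.

### 3.1. The rate for spread data

**Claim 1** *Let $p>1$, $\tau\in(0,1)$, and $0<\lambda\le\min\{p-1,1\}$ with $\lambda<(1-\tau)/\tau$. If $P$ is a $(\tau,\kappa)$-spread distribution on the unit ball and $\kappa\ge1/n$, then*
$$\mathbb E\,\tilde W_p^p(\hat P_n,P)\le C_{p,\tau,\lambda}\,(\log n)^{3+p/2}\,n^{-1/2}\kappa^{\lambda/2}.\tag{3}$$

**Proof:** See Appendix B.

For $\kappa=1/n$ the rate is $n^{-\frac12\min\{p,\,2,\,1/\tau\}+o(1)}$. For $p=2$ and $\tau<1/2$ we may take $\lambda=1$, and every $\kappa>0$ gives
$$\mathbb E\,\tilde W_2^2(\hat P_n,P)\le C_\tau(\log n)^4\Big(\frac1n+\sqrt{\frac\kappa n}\Big).\tag{4}$$
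So for $n\le1/\kappa$, the whole distribution is estimated at the rate of its mean, up to logarithms.

### 3.2. A trade-off for arbitrary data

For a distribution on the unit ball, $\mathbb E\,W_2^2(\hat P_n,P)$ lies in $[0,2]$. The curse of dimensionality keeps it away from zero, and this fact alone improves the sliced rate. Put
$$\alpha(w)=\frac1{1+\sqrt{1-w/2}},\tag{5}$$
which increases from $1/2$ to $1$ on $[0,2]$.

**Claim 2** *Let $w\in(0,2)$ and $\varepsilon>0$. For every distribution $P$ on the unit ball,*
$$\mathbb E\,W_2^2(\hat P_n,P)\ge w\quad\Longrightarrow\quad\mathbb E\,\tilde W_2^2(\hat P_n,P)\le C_{w,\varepsilon}\,n^{-\alpha(w)+\varepsilon}.\tag{6}$$

**Proof:** See Appendix C.

### 3.3. Random projections rarely leave gaps

Both claims rest on negative moments of the mass of a short interval. Let $\mathcal S=\{x:1/2\le|x|\le1\}$. For a distribution $\pi$ on $\mathcal S$ and a measurable offset $b:\mathcal S\to\mathbb R$, define
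$$Y_h=\pi\{x:|b(x)+\omega^\top x|\le h\}.\tag{7}$$

**Claim 3** *Let $\pi$ be $(\tau,\kappa)$-spread, $|b|\le1$, and $0<\lambda<(1-\tau)/\tau$. For all $h\in(0,1]$ and $\varepsilon>0$,*
$$\mathbb E\,(Y_h+\kappa)^{-\lambda}\le C_{\tau,\lambda,\varepsilon}\,h^{-\lambda-\varepsilon},\tag{8}$$
$$\mathbb E\,(Y_h+\sqrt\kappa)^{-\lambda}\le C_{\tau,\lambda}\,h^{-\lambda}.\tag{9}$$

**Proof:** See Appendix A.

Intuitively, at most a fraction $\tau$ of the variance of $\omega^\top x$ is shared by a large group of points. The rest acts like independent noise that smooths the projection. Arbitrary offsets let us use this repeatedly, by revealing $\omega$ in stages.

### 3.4. The training objective as an estimate

The generator of [4] minimizes $L_n(Q)=\mathbb E\,\tilde W_2^2(\hat P_n,\hat Q_n)$, where the two batches are independent. The following consequence requires no regularity of the generated distribution $Q$.

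**Corollary 1** *Let $P$ be a $(\tau,1/n)$-spread distribution on the unit ball with $\tau<1/2$. For every $Q$ with a finite second moment,*
$$0\le\sqrt{L_n(Q)}-\tilde W_2(P,Q)\le C_\tau(\log n)^2/\sqrt n.\tag{10}$$
*Hence a minimizer of $L_n$ over any model class comes within the same amount of the smallest $\tilde W_2(P,Q)$ in that class.*

**Proof:** The lower bound is Jensen's inequality for the jointly convex function $W_2^2$. For the upper bound, fix $\omega$ and couple each sample from $Q^\omega$ optimally with a fresh sample from $P^\omega$. The expected cost between the two resulting batches is at most $W_2^2(P^\omega,Q^\omega)$. The triangle and Minkowski inequalities give
$$\sqrt{L_n(Q)}\le\tilde W_2(P,Q)+2\big(\mathbb E\,\tilde W_2^2(\hat P_n,P)\big)^{1/2}.$$
Now apply Eq. (4). ∎

## 4. Examples and Lower Bounds

### 4.1. Spread datasets

Let $P$ be uniform on $N$ nonzero points of the unit ball whose pairwise cosines are at most $\tau_0\in[0,\tau)$. Suppose $M$ of their directions $u_i$ lie in one half of a double cone. Then
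$$M^2\tau\le\Big|\sum_i u_i\Big|^2\le M+M^2\tau_0,$$
so we may take $\kappa=2/((\tau-\tau_0)N)$. In particular, if all pairwise angles exceed a fixed angle larger than $60^\circ$, the squared error is $O((\log n)^4/n)$ for all $n\le N$.

Next let $P$ be any distribution on $\{\pm d^{-1/2}\}^d$ whose atoms have mass at most $2^{-2d/3}$. By Hoeffding's inequality it is $(0.49,\kappa)$-spread with $\kappa=2\cdot2^{d/3}e^{-0.245d}\le2e^{-d/100}$. The same rate therefore holds for all $n\le e^{d/100}$, whatever the dependence between coordinates.

### 4.2. Locally spread data

Data with a dominant principal direction may violate Eq. (2). It is enough that the condition hold on overlapping patches, each about its own center.

**Corollary 2** *Let $P$ be a distribution on the unit ball, with support covered by Borel sets $E_1,\dots,E_M$. Suppose that each $P|_{E_i}$, after a translation, lies in the unit ball and is $(\tau,\kappa)$-spread. Let $m_0\in(0,1]$, and suppose that the graph joining $i,j$ when $P(E_i\cap E_j)\ge m_0$ is connected. Then, with parameters as in Claim 1, Eq. (3) holds with an extra factor $M/m_0$.*

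**Proof:** See Appendix B.

### 4.3. Optimality of the exponents

The minimax risk of a class is $\inf_T\sup_P\mathbb E\,\tilde W_p^p(T,P)$, where $T$ ranges over all estimators based on $n$ samples.

**Claim 4** *Fix $p>1$, $\tau\in(0,1)$, $w\in(0,2)$ and $\varepsilon>0$. The following hold on the unit ball of $\mathbb R^d$ when $n\ge C$ and $d\ge C\log n$.*

*(a) For $\kappa\in[1/n,1]$, the minimax risk over $(\tau,\kappa)$-spread distributions is at least*
$$c\,\big(n^{-p/2}+n^{-1/(2\tau)-\varepsilon}+\sqrt{\kappa/n}\big).$$

*(b) For $p=2$, the minimax risk over distributions with $\mathbb E\,W_2^2(\hat P_n,P)\ge w$ is at least $c\,n^{-\alpha(w)-\varepsilon}$.*

**Proof:** See Appendix D.

Thus the exponents $\frac12\min\{p,2,1/\tau\}$ and $\alpha(w)$ are optimal, and Eq. (4) is minimax up to its logarithm.

## 5. Conclusions

We gave a sharp geometric condition for the $1/n$ rate observed in [4], and found the exact exponent by which a large Wasserstein error forces a small sliced error. The improved exponents concern batch sizes up to exponential in the dimension. We have not tested the hypotheses on the datasets of [4]. We have also not optimized the logarithm in Eq. (4). Some factor is needed, since projections of a high dimensional sphere approach a Gaussian, whose empirical rate is $(\log\log n)/n$ [2].

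# Appendix

## A. Random projections rarely leave gaps

We first bound the negative moments at a fixed scale $h$, with no control of the dependence on $h$. We then obtain the correct dependence when $\kappa$ is very small. Iteration removes that restriction. Note that $\lambda<(1-\tau)/\tau$ is the same as $(1+\lambda)\tau<1$.

**Lemma 1** *Let $\nu$ be a $(\tau,\kappa)$-spread finite measure on $\mathcal S$, and let $b$ be bounded and measurable. Let $\chi:\mathbb R\to[0,1]$ be $L$-Lipschitz and not identically zero. If $\lambda>0$ and $q>1$ satisfy $(1+\lambda)\tau<1-1/q$, then*
$$\mathbb E\Big(\kappa+\int\chi(b+\omega^\top x)^q\,d\nu\Big)^{-\lambda}\le C_{\tau,\lambda,q,L}\Big(\kappa+\int\big(\mathbb E\,\chi(b+\omega^\top x)\big)^q\,d\nu\Big)^{-\lambda}.\tag{11}$$

**Proof:** Write $\omega=B_1$ for a standard Brownian motion $B$ with filtration $\mathcal F_s$. Put
$$U_s(x)=\mathbb E[\chi(b(x)+B_1^\top x)\mid\mathcal F_s],\qquad Z_s=\kappa+\int U_s^q\,d\nu.$$
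For $s<1$, $U_s(x)$ is a Gaussian smoothing of $\chi$, evaluated at $b(x)+B_s^\top x$. As a function of $(s,B_s)$ it is smooth and positive, with local bounds that are uniform in $x$. We may therefore differentiate under the integral.

We have $dU_s=U_s'\,x^\top dB_s$, where the spatial derivative satisfies $|U_s'|\le L$. By Itô's formula,
$$dZ_s=q\,v_s^\top dB_s+\tfrac12q(q-1)D_s\,ds,$$
where
$$v_s=\int U_s^{q-1}U_s'\,x\,d\nu,\qquad D_s=\int U_s^{q-2}(U_s')^2|x|^2\,d\nu.$$
Apply Eq. (2) in the direction of $v_s$. The cone contributes at most $L\kappa$ to $|v_s|$. Using the Cauchy–Schwarz inequality on its complement,
$$|v_s|\le L\kappa+\sqrt\tau\int U_s^{q-1}|U_s'|\,|x|\,d\nu\le LZ_s+\sqrt{\tau Z_sD_s}.\tag{12}$$
The drift of $Z_s^{-\lambda}$ is
$$\tfrac\lambda2Z_s^{-\lambda-2}\big[(1+\lambda)q^2|v_s|^2-q(q-1)Z_sD_s\big].$$
Since $(1+\lambda)q^2\tau<q(q-1)$, Eq. (12) and Young's inequality bound the bracket by $CZ_s^2$. So for a suitable $C$, the process $e^{-Cs}Z_s^{-\lambda}$ is a local supermartingale. It is bounded by $\kappa^{-\lambda}$ and continuous on $[0,1]$. Hence $\mathbb EZ_1^{-\lambda}\le e^CZ_0^{-\lambda}$. ∎

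**Lemma 2** *Let $\lambda>0$ and $(1+\lambda)\tau<1$. There is $C_0=C_0(\tau,\lambda)\ge1$ with the following property. For every $h\in(0,1]$ there is $\kappa_0=\kappa_0(\tau,\lambda,h)\in(0,1]$ such that*
$$\mathbb E\,(Y_h+\kappa)^{-\lambda}\le C_0h^{-\lambda}$$
*whenever $\pi$ is a $(\tau,\kappa)$-spread distribution on $\mathcal S$, $\kappa\le\kappa_0$, and $|b|\le2$.*

**Proof:** Fix $\tau'>\tau$ and $\lambda'>\lambda$ with $(1+\lambda')\tau'<1$. Let $k$ be an integer to be chosen. By adding zero coordinates we may assume $d\ge k$. Let $\Pi$ project onto the top $k$ eigenvectors of $\int xx^\top d\pi$, and put $x'=x-\Pi x$. This matrix has trace at most one, so
$$\int(e^\top x')^2\,d\pi\le1/k\quad\text{for every unit vector }e.\tag{13}$$

Define $\eta\in(0,1)$ by $(1-\eta)^2\tau'=\tau$. The unit sphere in the range of $\Pi$ has an $\eta$-net with at most $(3/\eta)^k$ points. For each $x$, some net point $e$ has $e^\top x\ge(1-\eta)|\Pi x|$. By Eq. (2), the set $G=\{x:|\Pi x|^2\le\tau'|x|^2\}$ therefore has mass at least $1/2$ when
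$$\kappa\le\kappa_0:=\tfrac12(\eta/3)^k.$$

Let $\chi(y)=(1-|y|/h)_+$, and put
$$Z=\int_G\chi(b+\omega^\top x)\,d\pi\le Y_h,\qquad\bar Z=\mathbb E[Z\mid\Pi\omega].$$
For $x\in G$, since $\int\chi=h$ and $|x'|\le1$,
$$\mathbb E[\chi(b+\omega^\top x)\mid\Pi\omega]\ge\frac h{\sqrt{2\pi}}\exp\Big(-\frac{(3+|\omega^\top\Pi x|)^2}{2|x'|^2}\Big).$$
Here $|x'|^2\ge(1-\tau')/4$. Also, $\omega^\top\Pi x/|x'|$ is a centered Gaussian with variance at most $\tau'/(1-\tau')<1/\lambda$. Jensen's inequality for the normalized restriction of $\pi$ to $G$ gives
$$\mathbb E\,\bar Z^{-\lambda}\le C_1h^{-\lambda},\tag{14}$$
where $C_1$ does not depend on $h$ or $k$.

By Eq. (13), $Z$ is $(h\sqrt k)^{-1}$-Lipschitz in $\omega-\Pi\omega$. The Gaussian Poincaré inequality gives $\mathbb E(Z-\bar Z)^2\le1/(h^2k)$. Distinguishing whether $\bar Z\le k^{-1/4}$, we get
$$\Pr(Z<\bar Z/2)\le C_1h^{-\lambda}k^{-\lambda/4}+4h^{-2}k^{-1/2}.\tag{15}$$

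On $\mathcal S$ we have $\mathbb E\chi(b+\omega^\top x)\ge ch$. So Lemma 1, with exponent $\lambda'$ and large $q$, gives $\mathbb E(Y_h+\kappa)^{-\lambda'}\le C_2(h)$, independently of $k$. By Hölder's inequality,
$$\mathbb E(Y_h+\kappa)^{-\lambda}\le2^\lambda C_1h^{-\lambda}+C_2(h)^{\lambda/\lambda'}\Pr(Z<\bar Z/2)^{1-\lambda/\lambda'}.$$
By Eq. (15), we can choose $k=k(\tau,\lambda,h)$ so that the last term is at most one. Take $C_0=2^\lambda C_1+1$. ∎

**Proof of Claim 3, Eq. (8):** Fix $\delta\in(0,1/2]$ with $\delta^{-\varepsilon}\ge2^\lambda C_0$, and put $K=1/\kappa_0(\tau,\lambda,\delta)$. Let $J\ge1$ be the least integer with $2\delta^J\le h$. Write
$$\omega=\sum_{i=0}^{J-1}\sigma_i\omega_i,\qquad\sigma_i=\sigma_0\delta^i,\qquad\sum_{i=0}^{J-1}\sigma_i^2=1,$$
with independent standard Gaussian vectors $\omega_i$. Then $1/2\le\sigma_0\le1$. For $0\le i\le J$ put
$$b_i(x)=b(x)+\sum_{l<i}\sigma_l\omega_l^\top x,\qquad A_i=\{|b_i|\le2\sigma_i\},\qquad a_i=\pi(A_i).$$
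We have $a_0=1$ and $a_J\le Y_h$. Moreover,
$$A_{i+1}\supseteq\{x\in A_i:|b_i(x)/\sigma_i+\omega_i^\top x|\le\delta\}.$$

Condition on $\omega_0,\dots,\omega_{i-1}$. If $a_i\ge K\kappa$, apply Lemma 2 to $\pi|_{A_i}/a_i$, which is $(\tau,\kappa/a_i)$-spread. Otherwise use the bound $(a_{i+1}+K\kappa)^{-\lambda}\le(K\kappa)^{-\lambda}$. In both cases
$$\mathbb E\big[(a_{i+1}+K\kappa)^{-\lambda}\mid\omega_0,\dots,\omega_{i-1}\big]\le C_0\delta^{-\lambda}\max\{a_i,K\kappa\}^{-\lambda}\le\delta^{-\lambda-\varepsilon}(a_i+K\kappa)^{-\lambda}.$$
Iterating gives $\mathbb E(Y_h+\kappa)^{-\lambda}\le K^\lambda\delta^{-J(\lambda+\varepsilon)}$. Since $\delta^{-J}\le2/(\delta h)$, Eq. (8) follows. ∎

**Proof of Claim 3, Eq. (9):** The bound is trivial unless $\kappa<h^2$, which we assume. We first show that
$$\mathbb E\,(Y_h/h-Y_H/H)^2\le CH\quad\text{for }h\le H\le1.\tag{16}$$
Let $\psi=h^{-1}\mathbf 1_{[-h,h]}-H^{-1}\mathbf 1_{[-H,H]}$. Then $\int\psi=0$, $\int|\psi|\le4$ and $|\psi|\le1/h$. The left side of Eq. (16) equals
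$$\iint\mathbb E\big[\psi(b(x)+\omega^\top x)\,\psi(b(y)+\omega^\top y)\big]\,d\pi(x)\,d\pi(y).$$
If $(x^\top y)^2\le\tau|x|^2|y|^2$, the joint density of the two arguments is $C_\tau$-Lipschitz. Subtracting its value at the origin shows that the integrand is at most $CH$. The other pairs have total mass at most $\kappa$, and for them the integrand is at most $C/h$. Since $\kappa/h\le H$, Eq. (16) follows.

Choose $\lambda<\lambda_1<\lambda_2<(1-\tau)/\tau$. For $v\in(0,1]$ let $H=\max\{h,v^{\lambda_1+2}\}$. If $Y_h+\kappa\le vh$, then
$$Y_H/H-Y_h/h>v\qquad\text{or}\qquad Y_H+\kappa\le3vH.$$
The first event is empty if $H=h$. Otherwise Eq. (16) bounds its probability by $Cv^{\lambda_1}$. For the second event, use Eq. (8) with exponent $\lambda_2$ and $\varepsilon=(\lambda_2-\lambda_1)/(\lambda_1+2)$. Markov's inequality bounds its probability by $Cv^{\lambda_2}H^{-\varepsilon}\le Cv^{\lambda_1}$.

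Thus $\Pr(Y_h+\kappa\le vh)\le Cv^{\lambda_1}$. Integrating this bound gives $\mathbb E(Y_h+\kappa)^{-\lambda}\le Ch^{-\lambda}$, which implies Eq. (9). ∎

## B. The rate for spread data

Let $I^+_{t,h}=(t,t+h)$, $I^-_{t,h}=(t-h,t)$, $\bar h=\min\{h,1\}$ and $R=2\sqrt{\log n}$. For $a,y\ge0$ define
$$\phi(a,y)=\min\big\{\sqrt{a/n},\ a/(ny)\big\},$$
with $\phi(a,0)=\sqrt{a/n}$. This function is nonincreasing in $y$. In $a$ it is nondecreasing, concave and zero at zero, hence subadditive. For a finite measure $\nu$ put
$$m_\nu(t)=\min\{\nu^\omega(-\infty,t],\ \nu^\omega(t,\infty)\},\qquad\Gamma_\nu(h)=\sum_\pm\int_{\mathbb R}\mathbb E\,\phi\big(m_\nu(t),\nu^\omega(I^\pm_{t,h})\big)\,dt.$$
Translating $\nu$ does not change $\Gamma_\nu$. If $\nu$ has mass at most one and lies in the unit ball, the Gaussian tail bound gives
$$\mathbb E\,m_\nu(t)\le e^{-t^2/2},\qquad\Gamma_\nu(h)\le Cn^{-1/2}.\tag{17}$$

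**Lemma 3** *For $p>1$ and every distribution $P$ on the unit ball,*
$$\mathbb E\,\tilde W_p^p(\hat P_n,P)\le p(p-1)\int_0^{2R}h^{p-2}\,\Gamma_P(h)\,dh+C_p/n.\tag{18}$$

**Proof:** For real $u,v$ we have the identity
$$|u-v|^p=p(p-1)\int_0^\infty h^{p-2}\int_{\mathbb R}\big[\mathbf 1\{v\le t,\ t+h<u\}+\mathbf 1\{u\le t-h,\ t<v\}\big]\,dt\,dh.$$
Fix $\omega$, and let $F,\hat F$ be the distribution functions of $P^\omega,\hat P_n^\omega$. Integrate the identity against their monotone coupling, which is optimal.

The part with $h>2R$ is pointwise at most $2^p(|u|^p\mathbf 1_{|u|>R}+|v|^p\mathbf 1_{|v|>R})$. Its full expectation is at most $C_p/n$, because each $\omega^\top x$ is a centered Gaussian with variance at most one.

In the remaining part, the two indicators integrate to $(\hat F(t)-F(t+h))_+$ and $(F(t-h)-\hat F(t))_+$. With $\Delta=|\hat F(t)-F(t)|$, these are at most $(\Delta-P^\omega(I^\pm_{t,h}))_+$. Finally,
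$$(\Delta-y)_+\le\min\{\Delta,\Delta^2/y\},\qquad\mathbb E[\Delta^2\mid\omega]\le m_P(t)/n.$$
Taking expectations proves Eq. (18). ∎

We will apply Claim 3 to the intervals $I^\pm_{t,h}$ through the following observation. Let $0<\sigma\le1$ and $|y-t|\le\sigma/2$. Then $b=(y-t)/\sigma\mp\bar h/2$ satisfies $|b|\le1$, and for real $z$,
$$|b+z|\le\bar h/4\quad\Longrightarrow\quad y+\sigma z\in I^\pm_{t,h}.\tag{19}$$

**Lemma 4** *Let $\nu$ be a $(\tau,\kappa)$-spread measure on the unit ball, of mass at most one, with $\kappa\ge1/n$. If $0<\lambda\le1$ and $\lambda<(1-\tau)/\tau$, then*
$$\Gamma_\nu(h)\le C(\log n)^{5/2}\,n^{-1/2}\kappa^{\lambda/2}\,\bar h^{-\lambda}.\tag{20}$$

**Proof:** By the symmetry of $\omega$, it suffices to bound
$$\int_0^\infty\mathbb E\,\phi\big(\nu^\omega(t,\infty),\nu^\omega(I^\pm_{t,h})\big)\,dt.\tag{21}$$
Suppose first that $\nu$ lies in $\mathcal S$. The range $t>R$ contributes at most $n^{-1/2}\int_R^\infty e^{-t^2/4}dt\le C/n$. Fix $t\in[0,R]$ and $I=I^\pm_{t,h}$.

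The idea is that, along a Brownian path from $0$ to $\omega$, any mass ending above $t$ must pass near $t$. Claim 3 then shows that some of it ends in $I$. Write $\omega=B_1$, and set
$$L=16\log n,\qquad J=\lceil2L\log n\rceil,\qquad\sigma_k^2=1-s_k=(1-1/L)^k\quad(0\le k\le J).$$
Then $\sigma_J\le1/n$. Define
$$A_k=\{x:|B_{s_k}^\top x-t|\le\sigma_k/2\},\qquad a_k=\nu(A_k).$$
Let $a_*$ be the mass of the points that satisfy $B_1^\top x>t$ and lie in no $A_k$.

Such a point starts below $t-\sigma_0/2$, and there are two possibilities.

* For some $k<J$, its increment on $[s_k,s_{k+1}]$ exceeds $\sigma_k/2$. This increment has variance at most $\sigma_k^2/L$. For fixed $x$, the total probability is at most $Je^{-L/8}\le C/n$.
* It satisfies $B_{s_J}^\top x<t<B_1^\top x$. The density of $B_{s_J}^\top x$ is bounded by a constant, so this has probability at most $C\sigma_J\le C/n$.

Hence $\mathbb Ea_*\le C/n$ and $\mathbb E\sqrt{a_*/n}\le C/n$. By subadditivity,
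$$\mathbb E\,\phi\big(\nu^\omega(t,\infty),\nu^\omega(I)\big)\le\frac Cn+\sum_{k=0}^J\mathbb E\,\phi\big(a_k,\nu^\omega(I)\big).\tag{22}$$

Condition on $\mathcal F_{s_k}$ and assume $a_k>0$. The distribution $\nu|_{A_k}/a_k$ is $(\tau,\zeta^2)$-spread with $\zeta=\sqrt{\kappa/a_k}$. The vector $(B_1-B_{s_k})/\sigma_k$ is an independent standard Gaussian. By Eq. (19), $\nu^\omega(I)\ge a_kY$, where $Y$ has the form of Eq. (7) with width $\bar h/4$. Since $(na_k)^{-1/2}\le\zeta$ and $\lambda\le1$,
$$\phi\big(a_k,\nu^\omega(I)\big)\le\sqrt{a_k/n}\,\min\{1,\zeta/Y\}\le2\sqrt{a_k/n}\,\Big(\frac\zeta{Y+\zeta}\Big)^\lambda.$$
By Eq. (9), the conditional expectation is at most
$$C\sqrt{a_k/n}\,(\kappa/a_k)^{\lambda/2}\,\bar h^{-\lambda}\le Cn^{-1/2}\kappa^{\lambda/2}\,\bar h^{-\lambda}.$$
Sum over the $O((\log n)^2)$ values of $k$ in Eq. (22), and integrate over $t\in[0,R]$. This bounds Eq. (21) by the right side of Eq. (20).

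For general $\nu$, let $\nu_j$ be its restriction to $2^{-j-1}<|x|\le2^{-j}$, for $j\ge0$. Mass at the origin does not contribute to $\nu^\omega(t,\infty)$. By subadditivity and monotonicity, Eq. (21) is at most the sum of the same expressions for the $\nu_j$. Dilating by $2^j$ writes the $j$-th term as $2^{-j}$ times the expression for a measure on $\mathcal S$, with width $2^jh\ge h$. Summing over $j$ completes the proof. ∎

**Proof of Claim 1:** In Eq. (18), use Eq. (17) for $h\le n^{-1/2}$. This range contributes at most $Cn^{-p/2}\le Cn^{-1/2}\kappa^{\lambda/2}$. For larger $h$ use Lemma 4. Since $\lambda\le p-1$,
$$\int_{n^{-1/2}}^{2R}h^{p-2}\,\bar h^{-\lambda}\,dh\le C(\log n+R^{p-1}).$$
Together with $1/n\le n^{-1/2}\kappa^{\lambda/2}$, this gives Eq. (3). ∎

**Proof of Corollary 2:** Put $\nu_i=P|_{E_i}$. Fix $\omega$ and $t$, and assign to each $\nu_i^\omega$ a side of $t$ carrying at least half of its mass. If all these sides agree, then $m_P(t)\le\sum_im_{\nu_i}(t)$. Otherwise two adjacent indices $i,j$ have opposite sides, and
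$$m_0\le P(E_i\cap E_j)\le m_{\nu_i}(t)+m_{\nu_j}(t).$$
In both cases $m_P(t)\le m_0^{-1}\sum_im_{\nu_i}(t)$. The properties of $\phi$ give $\Gamma_P\le m_0^{-1}\sum_i\Gamma_{\nu_i}$. Apply Lemma 4 to the translate of each $\nu_i$, and conclude as for Claim 1. ∎

## C. The trade-off for arbitrary data

**Proof of Claim 2:** We may assume that $n$ is large, since $\tilde W_2^2\le4$ on the unit ball. Fix $0<\rho<\rho_1<\sqrt{w/2}$ and put $\tau=1-\rho^2$. Fix
$$0<\beta<\frac{1-\sqrt\tau}{1+\sqrt\tau},\qquad\lambda=\frac{2\beta}{1-\beta},\qquad r=1-(1+\lambda)\tau.$$
The condition on $\beta$ is equivalent to $r>2\beta/(1+\beta)$. In particular $\lambda<(1-\tau)/\tau$. Choose $r_1,r_2$ and then $\eta\in(0,1/2)$ so that
$$\frac{2\beta}{1+\beta}<r_2<r_1<r,\qquad r_2<r_1(1-\eta)^2(1-\eta^2).\tag{23}$$
Constants below may depend on these choices.

**Finding a spread part.** Let $K$ be a large constant. As long as some closed ball of radius $\rho_1$ has remaining $P$-mass above $K/n$, remove it. This produces disjoint cells $E_1,\dots,E_M$ with $M\le n/K$, and a remainder $E_0$.

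Within each cell $E_i$, $i\ge1$, match mass $\min\{\hat P_n(E_i),P(E_i)\}$ using the product of the normalized restrictions. Given the cell counts, the expected squared cost per unit mass is twice the variance of $P(\cdot\mid E_i)$. This is at most $2\rho_1^2$. The expected unmatched mass is at most
$$P(E_0)+\sum_{i\ge1}\sqrt{P(E_i)/n}\le P(E_0)+K^{-1/2}.$$
It can be moved at cost at most $4$ per unit, so
$$w\le2\rho_1^2+4P(E_0)+4K^{-1/2}.$$
For large $K$ this forces $P(E_0)\ge c$.

Every ball of radius $\rho_1$ has $P|_{E_0}$-mass at most $K/n$. For large $n$, at least half of the mass of $E_0$ therefore lies in $|x|>\rho_1$. Among the finitely many numbers $a=(1-\eta)^j>\rho_1$ with $j\ge0$, there is one for which
$$\nu=P|_{E_0\cap\{(1-\eta)a<|x|\le a\}}$$
has mass at least a positive constant.

Put $\tau_a=1-\rho^2/a^2\in(0,\tau]$. A point with $|x|\le a$ and $(e^\top x)^2>\tau_a|x|^2$ lies within distance $\rho$ of the segment $[-e,e]$. A bounded number of balls of radius $\rho_1$ cover all such points. So $\nu$ is $(\tau_a,\kappa)$-spread with $\kappa=C/n$.

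**Bounding the mass of an interval.** Let $q=a^2/r_1$. Then $q>1$, because $r_1<r<\rho^2<a^2$. Also,
$$a^2\big(1-(1+\lambda)\tau_a\big)=(1+\lambda)\rho^2-\lambda a^2\ge r>r_1,$$
which says that $(1+\lambda)\tau_a<1-1/q$.

Write $\omega=\sqrt{1-\eta^2}\,\omega_1+\eta\,\omega_2$ with independent standard Gaussian vectors. For $t\in\mathbb R$ let
$$A=\{x:|\sqrt{1-\eta^2}\,\omega_1^\top x-t|\le a\eta/2\}.$$
Apply Lemma 1 to $\omega_1$ and the image of $\nu$ under $x\mapsto u=x/a$, with
$$b=-\frac t{a\sqrt{1-\eta^2}},\qquad\chi(y)=(1-2|y|/\eta)_+.$$
Then $\chi(b+\omega_1^\top u)^q\le\mathbf 1_A(x)$. Since $1-\eta<|u|\le1$, Eq. (23) gives
$$\big(\mathbb E\,\chi(b+\omega_1^\top u)\big)^q\ge c\exp\Big(-\frac{q(|b|+1)^2}{2(1-\eta)^2}\Big)\ge c\,e^{-t^2/(2r_2)}.$$
Hence $\mathbb E(\nu(A)+\kappa)^{-\lambda}\le Ce^{\lambda t^2/(2r_2)}$.

Now condition on $\omega_1$. Let $I=I^\pm_{t,h}$ and fix $0<\varepsilon'<1-\beta$. Use Eq. (19) with $\sigma=a\eta$, and apply Eq. (8) to the normalized restriction of $\nu$ to $A$, in the variable $u$. Combined with the trivial bound $\kappa^{-\lambda}$, this gives
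$$\mathbb E\big[(\nu^\omega(I)+\kappa)^{-\lambda}\mid\omega_1\big]\le C\,\bar h^{-\lambda-\varepsilon'}(\nu(A)+\kappa)^{-\lambda}.$$
Since $P\ge\nu$ and $\kappa=C/n$, we conclude that
$$\mathbb E\,(P^\omega(I)+1/n)^{-\lambda}\le C\,\bar h^{-\lambda-\varepsilon'}e^{\lambda t^2/(2r_2)}.\tag{24}$$

**Bounding the transport cost.** For $m,y\ge0$,
$$\phi(m,y)\le n^{-(1+\beta)/2}\Big[m^{(1-\beta)/2}+2m^{(1+\beta)/2}(y+1/n)^{-\beta}\Big].\tag{25}$$
Indeed, if $m\le1/n$, the first term dominates $\sqrt{m/n}$. Otherwise $z=\sqrt{m/n}\ge1/n$, and
$$\phi(m,y)=z\min\{1,z/y\}\le2z\big(z/(y+z)\big)^\beta,$$
which is at most the second term.

Apply Hölder's inequality with exponents $2/(1+\beta)$ and $2/(1-\beta)$. By Eq. (17) and Eq. (24),
$$\mathbb E\big[m_P(t)^{(1+\beta)/2}(P^\omega(I)+1/n)^{-\beta}\big]\le C\,\bar h^{-\beta-\varepsilon'}\exp\Big(-\frac{(1+\beta)t^2}4+\frac{\beta t^2}{2r_2}\Big).$$
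This is integrable in $t$ by Eq. (23). So is $\mathbb E\,m_P(t)^{(1-\beta)/2}$, by Eq. (17). Therefore
$$\Gamma_P(h)\le Cn^{-(1+\beta)/2}\,\bar h^{-\beta-\varepsilon'}.$$
Since $\beta+\varepsilon'<1$, Lemma 3 yields
$$\mathbb E\,\tilde W_2^2(\hat P_n,P)\le C\sqrt{\log n}\;n^{-(1+\beta)/2}.$$
As $\rho$ approaches $\sqrt{w/2}$ and $\beta$ approaches its upper limit, $(1+\beta)/2$ approaches $\alpha(w)$. This proves Eq. (6). ∎

## D. Optimality of the exponents

**Proof of Claim 4:** We use Le Cam's two-point method. For distributions $\mu,\mu'$ and $a\in[1/(2n),1/2]$, put
$$P_\pm=(a\pm\zeta)\mu+(1-a\mp\zeta)\mu',\qquad\zeta=\tfrac18\sqrt{a/n}.$$
Their Kullback–Leibler divergence is at most that of the mixing weights, hence at most $16\zeta^2/a=1/(4n)$. By Pinsker's inequality, the laws of $n$ samples are within total variation $1/2$. Every class containing $P_+$ and $P_-$ therefore has minimax risk at least $c_p\tilde W_p^p(P_+,P_-)$.

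Let $e_0$ be the first coordinate vector and $k=d-1$. Let $V$ be uniform on $\{\pm k^{-1/2}\}^k$, placed in the other coordinates. For $s\in(0,1)$, let $\mu_\pm$ be the law of the unit vector
$$\pm\sqrt s\,e_0+\sqrt{1-s}\,V.$$
Write $\omega=(\omega_0,\omega')$ and $z=\sqrt{2\log(1/\zeta)}$. The event $\mathcal E=\{|\omega'|^2\le k\}$ has probability at least $1/2$ and is independent of $\omega_0$. On $\mathcal E$, Hoeffding's inequality gives
$$\Pr\nolimits_V(\pm\omega'^\top V>z)\le\zeta.\tag{26}$$

**Part (a).** First take $a=\kappa/2$, with $\mu$ and $\mu'$ the point masses at $e_0$ and $0$. Both mixtures are $(\tau,\kappa)$-spread, and $\tilde W_p^p(P_+,P_-)\ge c\sqrt{\kappa/n}$.

Next take $a=1/2$, $\mu=\mu_+$ and $\mu'=\mu_-$, with $s<\tau$. By Hoeffding's inequality, every cone in Eq. (2) has mass at most
$$2\exp\big(-k(\sqrt\tau-\sqrt s)^2/2\big),$$
which is at most $1/n$ when $d\ge C\log n$. The means of $P_\pm$ differ by $4\zeta\sqrt s\,e_0$, so $\tilde W_p^p(P_+,P_-)\ge cn^{-p/2}$.

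For the same pair, suppose that $\mathcal E$ holds and $\sqrt s\,\omega_0\ge\sqrt{1-s}\,z+1$. This event has probability $\zeta^{(1-s)/s+o(1)}$. On it, Eq. (26) shows that $P_+^\omega[1,\infty)$ and $P_-^\omega(-\infty,-1]$ are both at least
$$(\tfrac12+\zeta)(1-\zeta)\ge\tfrac12+\zeta/4.$$
So every coupling moves mass $\zeta/2$ by at least $2$. Hence
$$\tilde W_p^p(P_+,P_-)\ge\zeta^{1/s+o(1)}=n^{-1/(2s)-o(1)}.$$
Choosing $s$ close to $\tau$ completes part (a).

**Part (b).** Fix $0<s<1-w/2$, and a small $a>0$ with $2(1-s)(1-2a)^3\ge w$. Let $\mu$ be the point mass at $e_0$, and let $\mu'=\mu_-$.

We check that $P_\pm$ belong to the class. Draw a fresh point from $\mu_-$, independently of the batch. With probability at least $1-ne^{-ka^2/2}\ge1-a$, its $V$-component has inner product at most $a$ with that of every batch point drawn from $\mu_-$. Its squared distance to each such point is then at least $2(1-s)(1-a)$. Its squared distance to $e_0$ is $2+2\sqrt s$. The component $\mu_-$ has weight at least $1-2a$, and all of it must be transported to the batch. So the expected squared Wasserstein error is at least $2(1-s)(1-2a)^3\ge w$.

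Now suppose that $\mathcal E$ holds and $(1+\sqrt s)\,\omega_0\ge\sqrt{1-s}\,z+1$. This event has probability $\zeta^{(1-\sqrt s)/(1+\sqrt s)+o(1)}$. On it, Eq. (26) gives $P_-^\omega(\omega_0-1,\infty)\le a$, while $P_+^\omega$ has an atom of mass at least $a+\zeta$ at $\omega_0$. Every coupling therefore moves mass $\zeta$ by at least $1$. Hence
$$\tilde W_2^2(P_+,P_-)\ge\zeta^{2/(1+\sqrt s)+o(1)}=n^{-1/(1+\sqrt s)-o(1)}.$$
Choosing $s$ close to $1-w/2$ completes the proof. ∎
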